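\documentclass[a4paper]{amsart}
\usepackage{mathtools,amssymb,enumitem,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\Y{\mathcal{Y}}
\newcommand\HH{\mathcal{H}}
\newcommand\RR{\mathcal{R}}
\newcommand\EE{\mathcal{E}}
\newcommand\Uad{U_{\mathrm{ad}}}
\newcommand\re{\operatorname{Re}}
\newcommand\inte{\operatorname{int}}
\renewcommand\d{\mathop{}\!\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Optimal paths of a focused laser beam]{Optimal paths of a focused laser beam in additive manufacturing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In laser fusion on a powder bed, the beam usually scans the part at a constant speed. The path optimization model studied by Hmede, Paquet and Wachsmuth prescribes no such behaviour. We ask what its optimal paths look like when the radius $R$ of the beam and the weight $\lambda$ of the speed penalty are small. We prove that, as $R$ and $\lambda$ tend to zero with no relation between them, the cost minus an explicit constant $\Gamma$-converges to the cost of a control problem for heat fluxes of prescribed total power. This problem is strictly convex for each treatment time, and its solutions are absolutely continuous. The constant is the cost of a beam travelling along a straight line at an explicit speed $v(R,\lambda)$. For $R=O(\lambda)$, it follows that optimal paths asymptotically have the constant speed $v$, are straight over distances of order $\sqrt\lambda$, keep consecutive tracks much further apart than $\sqrt\lambda$, and fill a set of positive area during every time interval. The size of the next term in the expansion of the optimal cost is left open.
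\end{abstract}
\maketitle

\section{\textbf{Introduction}}
\label{sec:intro}

In powder bed fusion, a laser beam is steered over a thin layer of powder and melts it along its way. The beam produces steep thermal gradients, which cause residual stresses and which depend on its path. In practice, the path is chosen from a catalogue of patterns and is run at a constant speed. It is natural to ask whether such features follow from an optimization model that does not impose them.

We study this question for the model considered by Hmede, Paquet and Wachsmuth \cite{HPW}. The layer is a bounded Lipschitz domain $\Omega\subset\R^3$. Its boundary $\Gamma$ is the union of the closures of three disjoint open parts $\Gamma_1,\Gamma_2,\Gamma_3$. The upper surface $\Gamma_1$ lies in the plane $\{x_3=0\}\equiv\R^2$, with $\Omega$ below it, and the laser spot is confined to a compact set $\Gamma_S\subset\Gamma_1$. We put $Q=\Omega\times]0,T[$ and $\Sigma_i=\Gamma_i\times]0,T[$. In suitable units, the problem is to minimize
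\begin{equation}\label{eq:cost}
\hat J_{R,\lambda}(\gamma,\tau)=\mathcal J(y_\gamma,\tau)+\frac\lambda2\int_0^T|\dot\gamma|^2\d t,
\end{equation}
where
\begin{align*}
\mathcal J(y,\tau)&=\frac12\iint_Q|\nabla y|^2\d x\d t
+\frac{\lambda_Q}{2r}\int_{(\tau-r)/2}^{(\tau+r)/2}\int_\Omega|y-y_Q|^2\d x\d t\\
&\qquad+\frac{\lambda_\Omega}{2r}\int_{\tau-r}^{\tau}\int_\Omega|y-y_\Omega|^2\d x\d t+\beta_T\tau,
\end{align*}
under the following constraints.
\begin{itemize}
\item The temperature $y_\gamma$ is the weak solution of
\begin{equation}\label{eq:state}
\begin{cases}
\partial_ty-\Delta y=0&\text{in }Q,\\
\partial_ny+hy=f&\text{on }\Sigma_1,\\
\partial_ny+hy=0&\text{on }\Sigma_2,\\
\partial_ny+hy=hy_B&\text{on }\Sigma_3,\\
y(\cdot,0)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
with the Gaussian source $f(x,t)=\frac2{\pi R^2}\exp(-2|x-\gamma(t)|^2/R^2)$.
\item The treatment time $\tau$ belongs to $[3r,T]$, and the path belongs to
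\[
\Uad=\{\gamma\in H^1(0,T;\R^2);\ \gamma([0,T])\subset\Gamma_S\}.
\]
\end{itemize}

For fixed $R$ and $\lambda$, the paper \cite{HPW} provides the existence of minimizers, the $H^2$-regularity of locally optimal paths and no-gap second-order conditions. First-order conditions for a related model are given in \cite{ANP}, and optimized paths for other models are computed in \cite{BAT,Dap}. The temperature created by a \emph{prescribed} uniform motion is classical, see Rosenthal \cite{Ros} for a point source and Eagar and Tsai \cite{ET} for a Gaussian source. We know of no earlier theorem which derives such a motion from optimality.

In this paper we describe the optimal paths as $(R,\lambda)\to(0,0)$. Let $v=v(R,\lambda)$ be the unique positive solution of
\begin{equation}\label{eq:speed}
\Phi(Rv)=\frac\lambda R,\qquad
\Phi(x):=\frac1{\pi^{3/2}}\int_0^\infty\frac{s^{3/2}}{(4s+1)^2}\exp\Big(-\frac{x^2s^2}{4s+1}\Big)\d s,
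\end{equation}
and let
\begin{equation}\label{eq:e}
e(R,\lambda):=\frac\lambda2v^2+\frac1{8\pi^2}\int_{\R^2}
\frac{\re\sqrt{|\xi|^2+iv\xi_1}}{\big|h+\sqrt{|\xi|^2+iv\xi_1}\big|^2}\,e^{-R^2|\xi|^2/4}\d\xi .
\end{equation}
The last term is the Dirichlet energy of the wave which accompanies a beam crossing a half-space at speed $v$. We prove that
\begin{equation}\label{eq:expansion}
\min\hat J_{R,\lambda}=T\,e(R,\lambda)+\min F+o(1),
\end{equation}
whatever the relative size of $R$ and $\lambda$. Here $F$ is the cost $\mathcal J$ when the source in \eqref{eq:state} is, at each time, an arbitrary probability measure on $\Gamma_S$. Moreover, optimal paths satisfy
\[
\lambda\int_0^T\big(|\dot\gamma|-v\big)^2\d t\to0,
\]
and their occupation measures accumulate at minimizers of $F$, which are absolutely continuous. The speed is therefore universal: it does not depend on the part, on the targets or on $h$. In the limit, these data determine where the beam spends its time.

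Splitting an energy into a self-energy and a mean-field term is familiar from the theory of vortices \cite{SS}. Our use of convexity and Fourier analysis of squared chord lengths goes back to the work of L\"uk\H o \cite{Luk} and of Abrams et al.\ \cite{ACFGH} on closed curves. Two difficulties are specific to the present problem. First, the main interaction kernel vanishes between distinct points at equal times, so that it does not directly prevent concentration. Second, the heat loss through $\Gamma_1$ creates an attraction which is not dominated pointwise by that kernel. We overcome both with Lemma \ref{lem:psi}.

In section \ref{sec:prelim}, we reduce the singular part of the cost to a pair interaction. Section \ref{sec:limit} treats the limit problem. The lower bound is proved in section \ref{sec:lower}, and random spirals which attain it are constructed in section \ref{sec:upper}. Section \ref{sec:main} contains the main results, Theorems \ref{thm:gamma} and \ref{thm:paths}. Two open questions are recorded in the appendix.

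\section{\textbf{Problem setting and preliminaries}}
\label{sec:prelim}

\subsection{\textbf{Standing assumptions and notation}}

We keep the assumptions of \cite{HPW}.
\begin{itemize}
\item The set $\Gamma_S$ is the closure of a non-empty open set with $C^3$ boundary.
\item We have $y_0\in L^2(\Omega)$, $y_B\in L^2(\Sigma_3)$ and $y_Q,y_\Omega\in C([0,T];L^2(\Omega))$.
\item The constants satisfy $h,\lambda_Q,\lambda_\Omega>0$, $\beta_T\ge0$ and $0<3r<T$.
\end{itemize}
We also suppose that $\Gamma_S$ is connected. Otherwise, each path stays in one of its finitely many components, and our results apply to each of them.

\begin{remark}
The model in \cite{HPW} contains a heat capacity $\rho c$, a conductivity $\kappa$, an absorbed power $\alpha P$ and a weight $\lambda_\gamma$. Multiplying time by $\kappa/(\rho c)$ and temperature by $\kappa/(\alpha P)$ reduces it to \eqref{eq:cost}--\eqref{eq:state}, up to a constant factor in the cost, with $\lambda=\lambda_\gamma\kappa^4/(\rho c\,\alpha P)^2$.
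\end{remark}

From now on, $C$ and $c$ are positive constants which do not depend on $R\in[0,1]$, on $\lambda$ or on the path. We write $a\asymp b$ if $ca\le b\le Ca$. We put
\[
\sigma:=R^2/4,\qquad H_s(z):=\frac1{4\pi s}e^{-|z|^2/(4s)}\quad(z\in\R^2),
\]
so that the source is $H_{\sigma/2}(x-\gamma(t))$.

Let $\Y$ be the set of measures $\mu=\mu_t\d t$ on $\Gamma_S\times[0,T]$ such that almost every $\mu_t$ is a probability measure. It is convex, and it is compact and metrizable for the weak-$\star$ topology. We identify a path $\gamma$ with $\delta_{\gamma(t)}\d t\in\Y$. For $R>0$, we denote by $y_{R,\mu}$ the solution of \eqref{eq:state} with $f(\cdot,t)=H_{\sigma/2}*\mu_t$. It belongs to
\[
W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^\star).
\]

The Fourier variables of $(z,t)$ are $(\xi,\omega)$. With principal square roots, let
\[
m=\sqrt{|\xi|^2+i\omega},\qquad m_1=\sqrt{1+|\xi|^2+i\omega},\qquad
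\|g\|_s^2=\frac1{(2\pi)^3}\int|m_1|^{2s}|\hat g|^2\d\xi\d\omega,
\]
and let $\HH^s$ be the space with the norm $\|\cdot\|_s$. For two frequencies $\eta,\eta'\in\R^3$ we have Peetre's inequality
\begin{equation}\label{eq:peetre}
|m_1(\eta)|\le C(1+|\eta-\eta'|)\,|m_1(\eta')|.
\end{equation}
By Young's inequality, multiplication by $\psi\in C_c^\infty(\R^3)$ is thus bounded on $\HH^s$, with norm at most $C_s\int(1+|\eta|)^{|s|}|\hat\psi(\eta)|\d\eta$.

\subsection{\textbf{Reduction to the half-space}}

Write $x=(x',x_3)$ and $\R^3_-=\{x_3<0\}$. The Robin heat kernel of the half-line, with its pole on the boundary, is
\[
\phi(u,x_3)=\frac1{\sqrt{\pi u}}\Big(e^{-x_3^2/(4u)}-h\int_0^\infty e^{-ha}e^{-(|x_3|+a)^2/(4u)}\d a\Big).
\]
Its Laplace transform in $u$ is $e^{-\sqrt s|x_3|}/(\sqrt s+h)$. The function $\phi(u):=\phi(u,0)$ satisfies
\begin{equation}\label{eq:phi}
\phi(u)\ge0,\qquad0\le(\pi u)^{-1/2}-\phi(u)\le h.
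\end{equation}
For $R\ge0$, put $G_R(u,x)=\phi(u,x_3)H_{u+\sigma/2}(x')$. The temperature created by $\mu\in\Y$ in the half-space is
\[
w(x,t)=w_{R,\mu}(x,t)=\int_{\{s<t\}}G_R(t-s,x-z)\d\mu(z,s),\qquad x\in\R^3_-,\ t>0.
\]
Its Fourier transform in $(x',t)$ is $e^{mx_3}e^{-\sigma|\xi|^2/2}\hat\mu/(m+h)$. Since $|\xi|^2+|m|^2=2(\re m)^2$, we obtain
\begin{equation}\label{eq:I}
I_R(\mu):=\frac12\int_0^\infty\!\!\int_{\R^3_-}|\nabla w|^2
=\frac1{2(2\pi)^3}\int\frac{\re m}{|m+h|^2}e^{-\sigma|\xi|^2}|\hat\mu|^2\d\xi\d\omega.
\end{equation}
As $\hat\mu$ is bounded and $\re m\asymp|m|$, the energy $I_0(\mu)$ is finite if and only if $\mu\in\HH^{-1/2}$.

\begin{proposition}\label{prop:red}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The mapping $(R,\mu)\mapsto y_{R,\mu}\in L^2(Q)$ has a continuous extension to $[0,1]\times\Y$.
\item There is a continuous real function $\RR$ on $[0,1]\times\Y\times[3r,T]$ such that
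\[
\mathcal J(y_{R,\mu},\tau)=I_R(\mu)+\RR(R,\mu,\tau).
\]
\item Fix $\mu$, $\tau$ and $0<t_1<t_2<T$. If $\mu+\nu\in\Y$ and $\nu$ is supported in $\{t_1\le t\le t_2\}$, then $s\mapsto\RR(0,\mu+s\nu,\tau)$ is a polynomial of degree at most two. Its derivative at $0$ is bounded by $C\|\nu\|_{-3/2}$, with $C$ independent of $\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
\underline{First step}: We decompose the state. There is an open neighbourhood $O$ of $\Gamma_S$ in $\R^3$ with $O\cap\Omega=O\cap\R^3_-$ and $O\cap\Gamma\subset\Gamma_1$. Choose $\chi,\chi_1\in C_c^\infty(O;[0,1])$ such that $\chi_1=1$ on a neighbourhood $O_1$ of $\Gamma_S$, $\chi=1$ near $\operatorname{supp}\chi_1$, and $\partial_3\chi=0$ on $\{x_3=0\}$. For $R>0$ we have $y_{R,\mu}=\chi w+\zeta$, where $\zeta\in W(0,T)$ solves
\begin{gather*}
\partial_t\zeta-\Delta\zeta=2\nabla\chi\cdot\nabla w+w\Delta\chi,\qquad\zeta(\cdot,0)=y_0,\\
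\partial_n\zeta+h\zeta=\mathbf 1_{\Gamma_1}(1-\chi)f+\mathbf 1_{\Gamma_3}hy_B.
\end{gather*}
For $R=0$ we take these formulas as the definition, with $(1-\chi)f=0$.

For $z\in\Gamma_S$ and $0<u\le T$, the explicit kernel satisfies
\begin{gather*}
\|G_R(u,\cdot)\|_{L^2(\R^3_-)}+\|\nabla G_R(u,\cdot-z)\|_{L^2(\R^3_-\setminus O_1)}\le Cu^{-3/4},\\
\|\nabla G_R(u,\cdot)\|_{L^1(\R^3_-)}\le Cu^{-1/2}.
\end{gather*}
These bounds are integrable in $u$, and for $u>0$ the kernel depends continuously on $(R,u,z)$ in the three norms. Hence, for every $t\le T$, the functions
\[
w(t)\in L^2(\R^3_-),\qquad\nabla w(t)\in L^2(\R^3_-\setminus O_1),\qquad\nabla w(t)\in L^1(\R^3_-)
\]
depend continuously on $(R,\mu)$. They are uniformly bounded, and $\|\nabla w(t)\|_{L^1}\le C\sqrt t$. The function $(1-\chi)f\in L^2(\Sigma_1)$ is also continuous in $(R,\mu)$. So is, therefore, $\zeta\in W(0,T)$. This proves (i).

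\underline{Second step}: We have $\frac12\iint_Q|\nabla y|^2=I_R(\mu)+\RR_1$ with
\begin{equation}\label{eq:rem}
\begin{aligned}
\RR_1&=\iint_Q\chi_1\nabla w\cdot\nabla\zeta+\frac12\iint_Q\big(\chi_1|\nabla\zeta|^2+(1-\chi_1)|\nabla y|^2\big)\\
&\qquad-\frac12\int_0^T\!\!\int_{\R^3_-}(1-\chi_1)|\nabla w|^2-\frac12\int_T^\infty\!\!\int_{\R^3_-}|\nabla w|^2.
\end{aligned}
\end{equation}
The last term is a bounded quadratic form in $w(T)\in L^2(\R^3_-)$. Thus all terms but the first are continuous by the first step. Near $\operatorname{supp}\chi_1$, the function $\zeta$ solves the homogeneous heat equation with a homogeneous Robin condition on a flat boundary. It is smooth there for $0<t\le T$, and the local estimates on cylinders of radius $c\sqrt t$ give
\begin{equation}\label{eq:local}
|\chi_1\nabla\zeta(\cdot,t)|\le Ct^{-5/4}\|\zeta\|_{C([0,T];L^2(\Omega))}.
\end{equation}
This also applies to the difference of two such functions. Since $t^{1/2}t^{-5/4}$ is integrable, the first term of \eqref{eq:rem} is continuous by dominated convergence. The other terms of $\mathcal J$ are continuous by (i). This proves (ii).

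\underline{Third step}: The functions $w$ and $\zeta$ are affine in $\mu$. Let $w_\nu$ and $\zeta_\nu$ be their increments. Plancherel's theorem gives
\[
\|w_\nu\|^2_{L^2(\R^3_-\times]0,T[)}\le C\int\frac{|\widehat{e^{-t}\nu}|^2}{\re m_1\,|m_1+h|^2}\le C\|\nu\|_{-3/2}^2.
\]
This norm of $w_\nu$ controls $\nabla w_\nu$ in $L^2$ outside $O_1$, by Caccioppoli's inequality, and hence $\zeta_\nu$ in $W(0,T)$. It also controls $\|w_\nu(T)\|_{L^2}$, because $\|w_\nu(t)\|_{L^2}$ decreases for $t>t_2$. Together with \eqref{eq:local}, this bounds every term of the derivative except $\iint\nabla w_\nu\cdot V$, where $V=\chi_1\nabla\zeta$. That term equals $\int\Theta\d\nu$ with
\[
\Theta(z,s)=\int_0^{T-s}\!\!\int_{\R^3_-}\nabla G_0(u,x)\cdot V(x+z,s+u)\d x\d u.
\]
The function $\Theta$ is smooth on $\R^2\times]0,T[$, so that $|\int\Theta\d\nu|\le C\|\nu\|_{-3/2}$.
\end{proof}

\subsection{\textbf{The energy as a pair interaction}}

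For $u>0$ and $z\in\R^2$, we define the non-negative kernels
\begin{align*}
k_R(u,z)&=\frac1{2\sqrt{\pi u}}H_{u+\sigma}(z),\\
b_R(u,z)&=\frac12\Big(\frac1{\sqrt{\pi u}}-\phi(u)\Big)H_{u+\sigma}(z)+h\int_0^\infty\phi(a)\phi(a+u)H_{u+2a+\sigma}(z)\d a.
\end{align*}
Both are decreasing functions of $|z|$. For $0\le u'\le u''\le\infty$, let
\[
A_R(\mu;u',u'')=\iint_{\{u'<t-t'<u''\}}k_R(t-t',z-z')\d\mu(z,t)\d\mu(z',t').
\]
We define $B_R(\mu;u',u'')$ in the same way with $b_R$, and omit the limits when they are $0$ and $\infty$. We call $u=t-t'$ the \emph{lag}. Every set $\{t-t'=\delta\}$ is negligible for $\mu\otimes\mu$. Consequently, for $\delta>0$,
\begin{equation}\label{eq:cont}
A_R(\mu;\delta,\infty)\text{ and }B_R(\mu;\delta,\infty)\text{ are continuous in }(R,\mu)\in[0,1]\times\Y.
\end{equation}

The Fourier transform of $\mathbf 1_{\{u>0\}}\phi(u)H_u(z)$ is $1/(m+h)$, and
\[
\frac{\re m}{|m+h|^2}=\re\frac1{m+h}-\frac h{|m+h|^2}.
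\]
Inserting this in \eqref{eq:I} and in \eqref{eq:e}, we find for $R>0$
\begin{equation}\label{eq:pair}
I_R=A_R-B_R,\qquad e(R,\lambda)=\frac\lambda2v^2+\int_0^\infty\big(k^*(u)-b^*(u)\big)\d u,
\end{equation}
where $k^*(u)$ and $b^*(u)$ are the values of $k_R(u,z)$ and $b_R(u,z)$ for $|z|=vu$.

\begin{lemma}\label{lem:b}
For all $R\ge0$ we have
\begin{gather}
b_R(u,z)\le C\int_u^\infty H_{u+s+\sigma}(z)\frac{\d s}s\le C\min\{u^{-1},u^{-1/4}|z|^{-3/2}\},\label{eq:b1}\\
b_R(u,z)-b_R(u,z')\le Cu^{-2}\big(|z'|^2-|z|^2\big)_+.\label{eq:b2}
\end{gather}
Inequality \eqref{eq:b2} also holds for $H_s$ in place of $b_R(u,\cdot)$, for every $s\ge u$.
\end{lemma}

\begin{proof}
If $0\le a\le u/2$ and $u\le s\le2u$, then $H_{u+2a+\sigma}\le3H_{u+s+\sigma}$. By \eqref{eq:phi}, the first term of $b_R$ and the part $a\le u/2$ of the second have total weight at most $C$. For $a\ge u/2$ we use $\phi(a)\phi(a+u)\le1/(\pi a)$ and put $s=2a$. This gives the first inequality in \eqref{eq:b1}. The second follows from $H_s(z)\le C\min\{s^{-1},s^{-1/4}|z|^{-3/2}\}$. Finally, the derivative of $H_s$ with respect to $|z|^2$ lies in $[-Cs^{-2},0]$, and
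\[
\int_0^\infty a^{-1/2}(a+u)^{-1/2}(u+2a)^{-2}\d a=Cu^{-2}.\qedhere
\]
\end{proof}

To compare $B_R$ with $A_R$, we introduce for $U>0$ and $s\ge0$
\[
\Psi_\mu(U,s)=\iint_{\{t>t'\}}e^{-(t-t')/U}H_{t-t'+s}(z-z')\d\mu(z,t)\d\mu(z',t').
\]

\begin{lemma}\label{lem:psi}
The function $\Psi_\mu(U,\cdot)$ is non-increasing on $]0,\infty[$. For $0\le u'\le\delta\le\frac12$,
\begin{equation}\label{eq:BPsi}
B_R(\mu;u',\delta)\le C\int_{u'}^1\Psi_\mu\big(\min\{s,\delta\},s+\sigma\big)\frac{\d s}s+C\delta.
\end{equation}
Moreover, for $u,s,U>0$ and $L>1$,
\begin{gather}
H_{u+s}\le\min\{H_{u+s},LH_u\}+\frac1{4\pi s}L^{-u/s},\label{eq:gauss}\\
e^{-u/U}H_{u+\sigma}\le C\sqrt{\min\{u,U\}}\;k_R(u,\cdot).\label{eq:Hk}
\end{gather}
\end{lemma}

\begin{proof}
The monotonicity follows from the formula
\[
\Psi_\mu(U,s)=\frac1{(2\pi)^3}\int\re\Big(\frac1{U^{-1}+m^2}\Big)e^{-s|\xi|^2}|\hat\mu|^2\d\xi\d\omega,\qquad s>0.
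\]
Inequality \eqref{eq:BPsi} results from \eqref{eq:b1} and Fubini's theorem, the part $s>1$ contributing at most $C\delta$. If $H_{u+s}(z)>LH_u(z)$, then $\frac{s|z|^2}{4u(u+s)}>\log L$, whence $H_{u+s}(z)\le(4\pi s)^{-1}L^{-u/s}$. This proves \eqref{eq:gauss}. Inequality \eqref{eq:Hk} is immediate.
\end{proof}

\begin{proposition}\label{prop:point}
Let $\mu\in\Y$. Then $I_0(\mu)<\infty$ if and only if $A_0(\mu)<\infty$. In this case $B_0(\mu)<\infty$, $I_0(\mu)=A_0(\mu)-B_0(\mu)$, and
\begin{equation}\label{eq:small}
\sup_{s>0}\Psi_\mu(U,s)\le\Psi_\mu(U,0)=o(\sqrt U)\quad\text{as }U\to0.
\end{equation}
\end{proposition}

\begin{proof}
For $R>0$, the number $A_R(\mu)$ is given by the Fourier integral in \eqref{eq:I} with $h=0$. It increases to a limit $\tilde A$ as $R\downarrow0$. Since $1/|m|$ is locally integrable, $\tilde A$ is finite if and only if $I_0(\mu)$ is. Fatou's lemma gives $A_0(\mu)\le\tilde A$.

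Suppose that $A_0(\mu)<\infty$. By \eqref{eq:Hk} and dominated convergence, $\Psi_\mu(U,0)$ is at most $C\sqrt UA_0(\mu)$ and is $o(\sqrt U)$. By \eqref{eq:gauss} and dominated convergence,
\[
\lim_{s\downarrow0}\Psi_\mu(U,s)\le\Psi_\mu(U,0)+\frac T{4\pi\log L}.
\]
Letting $L\to\infty$ yields \eqref{eq:small}. As $u^{-1/2}=\pi^{-1/2}\int_0^\infty e^{-u/U}U^{-3/2}\d U$, we deduce $A_R(\mu)\le A_0(\mu)$. Thus $\tilde A=A_0(\mu)$.

Next, for $0<\delta\le\frac12$,
\begin{equation}\label{eq:logint}
\int_0^1\sqrt{\min\{s,\delta\}}\,\frac{\d s}s=\sqrt\delta\,(2+|\log\delta|)\le C\delta^{1/4}.
\end{equation}
So \eqref{eq:BPsi} gives $B_R(\mu;0,\delta)\le C\delta^{1/4}(1+A_0(\mu))$ for all $R\ge0$. With \eqref{eq:cont}, this shows that $B_R(\mu)\to B_0(\mu)<\infty$. It remains to let $R\downarrow0$ in \eqref{eq:pair}.
\end{proof}

\section{\textbf{Regularity of the solutions of the limit problem}}
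\label{sec:limit}

\begin{definition}
The limit cost functional is
\[
F:\Y\times[3r,T]\to[0,\infty]:(\mu,\tau)\mapsto\mathcal J(y_{0,\mu},\tau)=I_0(\mu)+\RR(0,\mu,\tau).
\]
\end{definition}

\begin{theorem}\label{thm:limit}
The functional $F$ attains a finite minimum. For every $\tau$, the functional $F(\cdot,\tau)$ has exactly one minimizer $\bar\mu$. This measure is absolutely continuous on $\Gamma_S\times[0,T]$, and its density belongs to $L^2_{\mathrm{loc}}(\inte\Gamma_S\times]0,T[)$.
\end{theorem}

\begin{proof}
\underline{First step}: We prove existence and uniqueness. By \eqref{eq:I} and Fatou's lemma, $F$ is lower semicontinuous on a compact set. It is finite at the uniform distribution, and it is convex in $\mu$. Suppose that two states have the same gradient. Their difference is caloric, constant in space and initially zero, so it vanishes. With the notation of the proof of Proposition \ref{prop:red}, we get $w_\nu=-\zeta_\nu$ near $\Gamma_S$. Hence $w_\nu$ is smooth and satisfies the homogeneous Robin condition, that is, $\nu=0$. Thus $F(\cdot,\tau)$ is strictly convex on its domain.

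\underline{Second step}: We write the optimality condition. Let $\mathcal P$ be the Fourier multiplier with symbol $a_1=\re(1/m_1)$. We have
\[
a_1\asymp|m_1|^{-1},\qquad|\nabla a_1|+\Big|a_1-\frac{\re m}{|m+h|^2}\Big|\le C|m_1|^{-2}.
\]
Since $\bar\mu\in\HH^{-1/2}$, its optimality and Proposition \ref{prop:red}(iii) imply
\begin{equation}\label{eq:VI}
0\le\langle\mathcal P\bar\mu,\nu\rangle+C\|\nu\|_{-3/2}
\end{equation}
for every $\nu\in\HH^{-1/2}$ supported in $\{t_1\le t\le t_2\}$ such that $\bar\mu+\nu/2\in\Y$. The bound on $\nabla a_1$, \eqref{eq:peetre} and Young's inequality also show that the commutator $[\mathcal P,\psi]$ maps $\HH^{-1/2}$ into $\HH^{3/2}$ for $\psi\in C_c^\infty(\R^3)$.

\underline{Third step}: We apply the method of difference quotients, with variations which preserve the mass at each time. For a small $d\in\R^3$, put
\[
\delta_dg=g(\cdot+d)-g,\qquad\Delta_dg=g(\cdot+d)+g(\cdot-d)-2g.
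\]
Let $\psi\in C_c^\infty(\R^2\times]0,T[;[0,1])$. We consider two situations.
\begin{enumerate}[label=(\alph*)]
\item The shift $d$ is spatial, $\psi$ is supported in $\inte\Gamma_S\times]0,T[$, and $\varepsilon:=|d|$.
\item The shift $d$ is temporal, $\psi$ depends only on $t$ on $\Gamma_S\times]0,T[$, and $\varepsilon:=|d|^{1/2}$.
\end{enumerate}
With $g=\psi\bar\mu$, let
\[
\nu=\psi\Delta_dg-g\Delta_d\psi=\sum_\pm\psi\,\psi(\cdot\pm d)\,\big(\bar\mu(\cdot\pm d)-\bar\mu\big).
\]
In both situations, $\nu_t$ is supported in $\Gamma_S$ and has mass zero, and $\nu\ge-2\bar\mu$. So \eqref{eq:VI} applies. We have
\[
\|\Delta_dg\|_{-3/2}\le C\varepsilon\|\delta_dg\|_{-1/2},\qquad\|g\Delta_d\psi\|_{-1/2}\le C\varepsilon^2,
\]
and, by the commutator bound,
\[
\langle\mathcal P\bar\mu,\psi\Delta_dg\rangle\le-\langle\mathcal P\delta_dg,\delta_dg\rangle+C\|\Delta_dg\|_{-3/2}.
\]
Thus $\|\delta_dg\|^2_{-1/2}\le C\varepsilon\|\delta_dg\|_{-1/2}+C\varepsilon^2$, which gives
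\begin{equation}\label{eq:dq}
\|\delta_dg\|_{-1/2}\le C\varepsilon.
\end{equation}
This estimate persists when $g$ is multiplied by a test function. For $\psi$ as in (a), it therefore holds for both kinds of shifts. Use the two coordinate shifts in space and the shift in time, with $\varepsilon=2^{-j-1}$ and $j$ large. At each point of $\{2^j\le|m_1|<2^{j+1}\}$, the symbol of one of the three differences has modulus at least $c$. By \eqref{eq:dq}, the integral of $|\hat g|^2$ over this set is at most $C2^{-j}$. Hence $\psi\bar\mu\in L^2$.

\underline{Fourth step}: It remains to show that $M:=\bar\mu(\partial\Gamma_S\times[0,T])$ vanishes. Cover this set by at most $C\varepsilon^{-3}$ disjoint boxes $K_i$ of size $\varepsilon\times\varepsilon\times\varepsilon^2$. By the Cauchy--Schwarz inequality and \eqref{eq:small},
\[
M^2\le C\varepsilon^{-3}\sum_i\bar\mu(K_i)^2\le C\varepsilon^{-1}\Psi_{\bar\mu}(\varepsilon^2,\varepsilon^2)\to0.\qedhere
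\]
\end{proof}

\section{\textbf{The scanning speed and the lower bound}}
\label{sec:lower}

\subsection{\textbf{The scales of the problem}}

The function $\Phi$ in \eqref{eq:speed} decreases strictly from $+\infty$ to $0$, so that $v$ is well defined. Put
\[
q(u)=\frac{v^2u^2}{4(u+\sigma)},\qquad\text{so that}\qquad k^*(u)=\frac{e^{-q(u)}}{8\pi^{3/2}\sqrt u\,(u+\sigma)}.
\]
The substitution $u=R^2s$ turns \eqref{eq:speed} into
\begin{equation}\label{eq:speed2}
\frac\lambda2v^2=\int_0^\infty k^*q\d u.
\end{equation}
For bounded $v$, the right-hand side is at least $cv^2$. Hence $v\to\infty$ as $(R,\lambda)\to(0,0)$. We shall use the quantities
\[
\ell=R+\frac1v,\quad p=v\ell\ge1,\quad u_*=\frac\ell v,\quad\Lambda=\lambda v^2,\quad e_0=\int_0^\infty k^*(1+q)\d u.
\]
The beam interacts with its own trail over a length of order $\ell$, which it travels in the time $u_*$. By \eqref{eq:pair} and \eqref{eq:speed2}, $e(R,\lambda)=e_0-\int_0^\infty b^*$. We separate short from long lags at
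\[
u_1=\ell^{2-3\beta},\qquad\beta:=1/40.
\]
Throughout this section, $R$ and $\lambda$ are positive and small. Then $\ell$ is small and $u_1/u_*=p\,\ell^{-3\beta}$ is large.

\begin{lemma}\label{lem:scales}
We have $\Lambda\asymp\ell^{-1}p^{-1/2}$. On $[u_*,2u_*]$ we have $q\asymp1$ and $k^*\asymp\Lambda/u_*$. Further,
\begin{equation}\label{eq:tail}
\int_0^{u_1}(T-u)k^*(1+q)\d u\ge Te_0-C\ell,
\end{equation}
and $e_0\le C\Lambda$ if $p\ge2$.
\end{lemma}

\begin{proof}
Since $u_*+\sigma=(R/2+1/v)^2\in[\ell^2/4,\ell^2]$, we have $q(u_*)\in[1/4,1]$. On $[u_*,2u_*]$ we get $q\asymp1$ and $k^*\asymp u_*^{-1/2}\ell^{-2}$. The functions $q(u)/u$ and $u/(u+\sigma)$ are increasing. Therefore
\begin{align*}
q\le u/u_*,\qquad uk^*&\le Cu_*u^{-1/2}\ell^{-2}&&\text{for }u\le u_*,\\
k^*(1+q)&\le Cu_*^{-1/2}\ell^{-2}e^{-u/(8u_*)}&&\text{for }u\ge u_*.
\end{align*}
Now \eqref{eq:speed2} gives $\Lambda\asymp u_*^{1/2}\ell^{-2}=\ell^{-1}p^{-1/2}$. The difference between $Te_0$ and the integral in \eqref{eq:tail} is at most $C\Lambda u_*+C\Lambda e^{-u_1/(8u_*)}\le C\ell$. If $p\ge2$, then $\sigma\asymp\ell^2$, so that $\int_0^{u_*}k^*\le C\Lambda$.
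\end{proof}

\subsection{\textbf{Short lags determine the speed}}

For $\gamma\in\Uad$, we define the excess
\[
\EE(\gamma)=\frac\lambda2\int_0^T|\dot\gamma|^2\d t+A_R(\gamma;0,u_1)-Te_0.
\]
We extend $\dot\gamma$ by zero outside $]0,T[$, and put
\[
\dot\gamma_u(t)=\frac1u\int_t^{t+u}\dot\gamma(s)\d s,\qquad X(u,t)=\frac{|\dot\gamma_u(t)|^2}{v^2}.
\]
Thus $|\gamma(t+u)-\gamma(t)|^2=v^2u^2X$ for $0<t<T-u$.

\begin{lemma}\label{lem:rigid}
Every $\gamma\in\Uad$ satisfies $\EE(\gamma)\ge-C\ell$ and, for all $u>0$,
\begin{align}
\lambda\big\||\dot\gamma|-v\big\|^2_{L^2(0,T)}&\le C\big(|\EE(\gamma)|+\ell\big),\label{eq:rig1}\\
\lambda\|\dot\gamma(\cdot+u)-\dot\gamma\|^2_{L^2(\R)}&\le C(1+u/u_*)^2\big(|\EE(\gamma)|+\ell\big).\label{eq:rig2}
\end{align}
\end{lemma}

\begin{proof}
Let $\vartheta(x)=e^{-x}-1+x\ge0$. For $0<t<T-u$,
\[
k_R\big(u,\gamma(t+u)-\gamma(t)\big)=k^*e^{-q(X-1)}=k^*\big[1+q-qX+\vartheta(q(X-1))\big].
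\]
We integrate this identity. By \eqref{eq:speed2}, $\frac\lambda2\ge v^{-2}\int_0^{u_1}k^*q$. With \eqref{eq:tail}, we obtain
\[
\EE(\gamma)+C\ell\ge\int_0^{u_1}k^*\Big[\int_0^{T-u}\vartheta(q(X-1))\d t+\frac q{v^2}\big(\|\dot\gamma\|_{L^2(\R)}^2-\|\dot\gamma_u\|_{L^2(\R)}^2\big)\Big]\d u.
\]
Both terms in the bracket are non-negative, which gives the first claim.

Put $D=|\EE(\gamma)|+\ell$. By Lemma \ref{lem:scales}, the bracket is at most $CD/\Lambda$ at some $\bar u\in[u_*,2u_*]$. The average over a window of length $\bar u$ has a Fourier multiplier of squared modulus at most $1-c\min\{1,\omega^2\bar u^2\}$. Hence
\[
\lambda\int_\R\min\{1,\omega^2u_*^2\}\,|\hat{\dot\gamma}(\omega)|^2\d\omega\le CD.
\]
This implies \eqref{eq:rig2}, and also $\lambda\|\dot\gamma-\dot\gamma_{\bar u}\|^2_{L^2(\R)}\le CD$.

Since $\vartheta(x)\ge c\min\{x^2,|x|\}$, we have $\vartheta(q(X-1))\ge c(\sqrt X-1)^2$ at $u=\bar u$. Thus $\lambda\int_0^{T-\bar u}(|\dot\gamma_{\bar u}|-v)^2\le CD$, and \eqref{eq:rig1} follows on $]0,T-\bar u[$. On $]T-\bar u,T[$ we have $\dot\gamma(\cdot+\bar u)=0$, and it suffices to use \eqref{eq:rig2} and $\lambda v^2\bar u\le C\ell$.
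\end{proof}

\subsection{\textbf{Control of the attractive term}}

The next lemma shows that, at small lags, a path with bounded excess gains little more from the heat loss than a straight line does.

\begin{lemma}\label{lem:loss}
For $\gamma\in\Uad$ and $u_1\le\delta\le\frac12$,
\[
B_R(\gamma;0,\delta)\le T\int_0^\infty b^*\d u+C\big(\ell^{\beta/4}+\delta^{1/4}\big)\big(1+|\EE(\gamma)|+A_R(\gamma;u_1,\infty)\big).
\]
\end{lemma}

\begin{proof}
Write $\EE=\EE(\gamma)$ and $A'=A_R(\gamma;u_1,\infty)$.

\underline{First case}: $p>\ell^{-4\beta}$. By Lemma \ref{lem:psi},
\[
\Psi_\gamma(U,s+\sigma)\le\Psi_\gamma(U,\sigma)\le C\sqrt{\min\{U,u_1\}}\,A_R(\gamma;0,u_1)+C\sqrt U\,A'.
\]
Lemma \ref{lem:scales} gives $A_R(\gamma;0,u_1)\le Te_0+\EE\le C\Lambda+|\EE|$ and
\[
\sqrt{u_1}\,\Lambda\le C\ell^{-3\beta/2}p^{-1/2}\le C\ell^{\beta/2}.
\]
From \eqref{eq:BPsi} and \eqref{eq:logint}, we conclude that
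\[
B_R(\gamma;0,\delta)\le C\ell^{\beta/2}|\log\ell|\,(1+|\EE|)+C\delta^{1/4}(1+A').
\]

\underline{Second case}: $p\le\ell^{-4\beta}$. We compare the path with a straight line at the lags $u\le u_1$. By Lemma \ref{lem:rigid},
\[
\|1-\sqrt{X(u,\cdot)}\|_{L^2(0,T-u)}\le C\frac{u_1}{u_*}\Lambda^{-1/2}(1+|\EE|).
\]
Here $u_1/u_*\le\ell^{-7\beta}$ and $\Lambda^{-1/2}\le C\ell^{1/2-\beta}$. Moreover, $v^2u_1\le\ell^{-11\beta}$. Since $(1-X)_+\le2|1-\sqrt X|$ and $\frac12-19\beta=\beta$, we get
\[
N:=v^2\int_0^{u_1}\!\!\int_0^{T-u}(1-X)_+\d t\d u\le C\ell^\beta(1+|\EE|).
\]
By \eqref{eq:b2},
\begin{equation}\label{eq:Bshort}
B_R(\gamma;0,u_1)\le T\int_0^\infty b^*\d u+CN.
\end{equation}

For the remaining lags, put $s_1=\ell^{2-2\beta}$, so that $\sigma\le s_1\le u_1$. We estimate $\Psi_\gamma(U,s_1+\sigma)$. By the last assertion of Lemma \ref{lem:b}, the lags $u<u_1$ contribute at most
\[
\frac T{4\pi s_1}\int_0^\infty e^{-v^2u^2/(12u_1)}\d u+CN\le\frac{C\sqrt{u_1}}{s_1v}+CN\le C\ell^{\beta/2}(1+|\EE|).
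\]
For the lags $u>u_1$ we use \eqref{eq:gauss}, with $u+\sigma$ in place of $u$, $s=s_1$ and $L=2$, and then \eqref{eq:Hk}. They contribute at most $C\sqrt UA'+C2^{-u_1/s_1}$, where $u_1/s_1=\ell^{-\beta}$. By monotonicity, for every $s\ge u_1$,
\[
\Psi_\gamma(U,s+\sigma)\le\Psi_\gamma(U,s_1+\sigma)\le C\ell^{\beta/2}(1+|\EE|)+C\sqrt U\,A'.
\]
Hence \eqref{eq:BPsi} and \eqref{eq:logint} yield
\[
B_R(\gamma;u_1,\delta)\le C\ell^{\beta/2}|\log\ell|\,(1+|\EE|)+C\delta^{1/4}(1+A').
\]
Adding \eqref{eq:Bshort} finishes the proof.
\end{proof}

In the rest of the paper, $(R_n,\lambda_n)$ is a sequence of positive pairs tending to $(0,0)$, and
\[
F_n:=\hat J_{R_n,\lambda_n}-T\,e(R_n,\lambda_n).
\]
The quantities $R,\lambda,v,\ell,u_*,u_1,\EE$ are those of index $n$.

\begin{proposition}\label{prop:lower}
Let $(\gamma_n,\tau_n)\in\Uad\times[3r,T]$ converge to $(\mu,\tau)$ in $\Y\times[3r,T]$, with $\sup_nF_n(\gamma_n,\tau_n)<\infty$. If $u_1\le\delta_n\to0$, then
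\[
\liminf_{n\to\infty}\Big(F_n(\gamma_n,\tau_n)-\tfrac12|\EE(\gamma_n)|-\tfrac12A_R(\gamma_n;u_1,\delta_n)\Big)\ge F(\mu,\tau).
\]
\end{proposition}

\begin{proof}
By Proposition \ref{prop:red} and \eqref{eq:pair},
\begin{equation}\label{eq:identity}
F_n(\gamma,\tau)=\EE(\gamma)+A_R(\gamma;u_1,\infty)-B_R(\gamma)+T\int_0^\infty b^*\d u+\RR(R,\gamma,\tau).
\end{equation}
Fix a small $\delta>0$. Lemmas \ref{lem:rigid} and \ref{lem:loss} give, for large $n$ and with $\varepsilon=C\delta^{1/4}\le\frac12$,
\begin{align*}
F_n(\gamma_n,\tau_n)&\ge(1-\varepsilon)\big(|\EE(\gamma_n)|+A_R(\gamma_n;u_1,\infty)\big)\\
&\qquad-B_R(\gamma_n;\delta,\infty)+\RR(R,\gamma_n,\tau_n)-\varepsilon.
\end{align*}
The second line is bounded, so that $A_R(\gamma_n;u_1,\infty)$ is bounded as well. By \eqref{eq:cont} and monotone convergence, $A_0(\mu)<\infty$. Again by \eqref{eq:cont}, the lower limit in the statement is at least
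\[
(1-\varepsilon)A_0(\mu;\delta,\infty)-B_0(\mu;\delta,\infty)+\RR(0,\mu,\tau)-\varepsilon.
\]
By Proposition \ref{prop:point}, this tends to $F(\mu,\tau)$ as $\delta\to0$.
\end{proof}

\section{\textbf{Construction of almost optimal paths}}
\label{sec:upper}

A path which attains the lower bound has to turn gently and to stay away from its recent trail. We let it circle at speed $v$ around a slowly moving centre, with a randomly varying radius.

\begin{proposition}\label{prop:upper}
If $F(\mu,\tau)<\infty$, there are paths $\gamma_n\in\Uad$ such that $\gamma_n\to\mu$ in $\Y$ and $\limsup_nF_n(\gamma_n,\tau)\le F(\mu,\tau)$.
\end{proposition}

\begin{proof}
Call $\mu$ \emph{attainable} if the conclusion holds for it. By a diagonal argument, $\mu$ is attainable as soon as it is the limit of attainable measures $\mu^j$ with $\limsup_jI_0(\mu^j)\le I_0(\mu)$.

\underline{First step}: We define a random spiral. Let $(\varrho_j)_{j\in\mathbb Z}$ be independent and uniformly distributed on $[\frac12,1]$. Let $\chi_0\in C_c^\infty(]-1,1[)$ be non-negative, with $\sum_j\chi_0(\cdot-j)=1$. Put
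\[
\varrho(\theta)=\sum_j\varrho_j\,\chi_0(8\theta/\pi-j),\qquad\Xi(\theta)=\varrho(\theta)(\cos\theta,\sin\theta).
\]
Every realization satisfies $\frac12\le|\Xi'|\le C$ and $|\Xi''|\le C$, as well as $|\Xi(\theta)-\Xi(\theta')|\ge|\theta-\theta'|/\pi$ for $|\theta-\theta'|\le1$. If $|\theta-\theta'|>1$, the points $\Xi(\theta)$ and $\Xi(\theta')$ are independent. The density of $\varrho(\theta)$ is at most $4$. Polar coordinates therefore give
\begin{equation}\label{eq:polar}
\mathbb E\int_{\theta_0}^{\theta_0+2\pi}g(\Xi(\theta))\d\theta\le8\int_{\R^2}g\qquad\text{for all }\theta_0\text{ and all }g\ge0.
\end{equation}
The successive turns form a stationary sequence with finite range of dependence. By the law of large numbers, almost surely,
\begin{equation}\label{eq:LLN}
\lim_{\theta_0\to\infty}\frac1{\theta_0}\int_0^{\theta_0}g(\Xi)|\Xi'|\d\theta=L_0\int g\d\varpi\qquad\text{for all }g\in C(\R^2).
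\end{equation}
Here $L_0>0$ is a constant and $\varpi$ is a deterministic probability measure on the unit disc. By \eqref{eq:polar}, it has a bounded density. We denote by $\varpi_a$ its image under $z\mapsto az$.

\underline{Second step}: Let $a>0$. Let $Z:[0,\infty[\to\Gamma_S$ be a smooth path with bounded derivatives which stays at a distance greater than $a$ from $\partial\Gamma_S$. We show that the measure $\mu$ with $\mu_t=\delta_{Z(t)}*\varpi_a$ is attainable. In this step the constants depend on $a$ and $Z$.

Let $\gamma=\gamma_n$ run at the constant speed $v$ along the curve
\[
\theta\mapsto Z(aL_0\theta/v)+a\,\Xi(\theta),\qquad\theta\ge0,
\]
and let $\theta(t)$ be its parameter at time $t$. For large $n$ we have $\gamma\in\Uad$, $|\ddot\gamma|\le Cv^2$ and
\[
v/\dot\theta=a|\Xi'(\theta)|+O(1/v).
\]
By \eqref{eq:LLN} with $g=1$, almost surely $aL_0\theta(t)/v\to t$ uniformly on $[0,T]$. Applying \eqref{eq:LLN} on the intervals of a fine partition of $[0,T]$, we deduce that $\gamma_n\to\mu$ almost surely.

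Fix a small $\delta>0$. We split $A_R(\gamma;0,\delta)=A^{\mathrm{near}}+A^{\mathrm{far}}$, according to whether $\theta(t)-\theta(t')\le1$ or not. For a near pair with lag $u$, we have $u\le C/v$, $|\gamma(t)-\gamma(t')|\ge cvu$ and
\[
0\le v^2u^2-|\gamma(t)-\gamma(t')|^2=\frac12\int_{t'}^t\!\int_{t'}^t|\dot\gamma(s)-\dot\gamma(s')|^2\d s\d s'\le Cv^4u^4.
\]
The mean value theorem gives
\[
k_R\big(u,\gamma(t)-\gamma(t')\big)-k^*(u)\le Cu^{-1/2}q^2e^{-cq}\le Cu^{-1/2}.
\]
Hence
\begin{equation}\label{eq:near}
A^{\mathrm{near}}\le T\int_0^\infty k^*\d u+Cv^{-1/2}.
\end{equation}

We group the far pairs according to the integer $j\ge1$ for which the difference $\theta-\theta'$ of their parameters lies in $]1+2\pi(j-1),1+2\pi j]$. Then $u\asymp j/v$ and $j\le C\delta v$. During one turn, the centre moves by $O(1/v)$, which is less than $\sqrt u$. Since $H_s(z+z')\le CH_{2s}(z)$ for $|z'|^2\le s$, we get
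\[
k_R\big(u,\gamma(t)-\gamma(t')\big)\le C\sqrt{v/j}\;H_{Cj/v+2\sigma}\big(a\Xi(\theta)-a\Xi(\theta')+d_j(\theta')\big),
\]
where $d_j(\theta')$ is deterministic and does not depend on $\theta$. We have $\d t\d t'\le Cv^{-2}\d\theta\d\theta'$ and $\theta'\le Cv$. By independence and \eqref{eq:polar},
\begin{equation}\label{eq:far}
\mathbb E\,A^{\mathrm{far}}\le\frac Cv\sum_{1\le j\le C\delta v}\sqrt{v/j}\le C\sqrt\delta.
\end{equation}

Finally, $|\gamma(t)-\gamma(t')|\le vu$ for all pairs. Since $b_R$ decreases with $|z|$, inequality \eqref{eq:b1} gives
\begin{equation}\label{eq:Blow}
B_R(\gamma;0,\delta)\ge\int_0^\delta(T-u)b^*\d u\ge T\int_0^\infty b^*\d u-C\delta-Cv^{-3/2}\delta^{-3/4}.
\end{equation}

By \eqref{eq:far} and Markov's inequality, we can choose for each $n$ a realization with $A^{\mathrm{far}}\le2C\sqrt\delta$, in such a way that still $\gamma_n\to\mu$. Combining \eqref{eq:near} and \eqref{eq:Blow} with \eqref{eq:identity} and \eqref{eq:cont}, we obtain
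\[
\limsup_{n\to\infty}F_n(\gamma_n,\tau)\le A_0(\mu;\delta,\infty)-B_0(\mu;\delta,\infty)+\RR(0,\mu,\tau)+C\sqrt\delta.
\]
By Proposition \ref{prop:point}, the right-hand side tends to $F(\mu,\tau)$ as $\delta\to0$. A diagonal argument shows that $\mu$ is attainable.

\underline{Third step}: Suppose that $\mu\in\Y$ has finite energy and is supported in $K\times[0,T]$, where $K\subset\inte\Gamma_S$ is compact. Choose a connected open set $V$ with $K\subset V\Subset\inte\Gamma_S$. By the chattering lemma \cite[Ch.~IV]{War}, $\mu$ is a limit of step functions with values in $K$. We replace their jumps by fast smooth transitions in $V$, and obtain smooth paths $Z_j\to\mu$ in $V$ which are constant for $t\ge T$.

For a fixed small $a$, the measures $(\delta_{Z_j(t)}*\varpi_a)\d t$ are attainable and converge to $\mu^a=(\mu_t*\varpi_a)\d t$. They are bounded in $L^2$, and their Fourier transforms converge locally uniformly. The symbol in \eqref{eq:I} is bounded and vanishes at infinity, so their energies $I_0$ converge to $I_0(\mu^a)$. Thus $\mu^a$ is attainable. Since $I_0(\mu^a)\le I_0(\mu)$ and $\mu^a\to\mu$ as $a\to0$, so is $\mu$.

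\underline{Fourth step}: Let $\mu\in\Y\cap\HH^{-1/2}$ be arbitrary. By the regularity of $\partial\Gamma_S$, there are a finite smooth partition of unity $(\psi_i)$ on $\Gamma_S$ and vectors $n_i$ such that $(\Gamma_S\cap\operatorname{supp}\psi_i)+\varepsilon n_i\subset\inte\Gamma_S$ for small $\varepsilon>0$. The sum of the translates of $\psi_i\mu$ by $\varepsilon n_i$ belongs to $\Y$ and is attainable by the third step. As $\varepsilon\to0$, it converges to $\mu$ in $\Y$ and in $\HH^{-1/2}$, where $I_0$ is continuous.
\end{proof}

\section{\textbf{Asymptotic behaviour of the optimal laser paths}}
\label{sec:main}

We extend $F_n$ by $+\infty$ to the elements of $\Y$ which are not admissible paths.

\begin{theorem}\label{thm:gamma}
For every sequence of positive pairs $(R_n,\lambda_n)\to(0,0)$, the functionals $F_n=\hat J_{R_n,\lambda_n}-T\,e(R_n,\lambda_n)$ $\Gamma$-converge to $F$ on $\Y\times[3r,T]$. In particular, the expansion \eqref{eq:expansion} holds.
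\end{theorem}

\begin{proof}
The two inequalities which define $\Gamma$-convergence follow from Propositions \ref{prop:lower} and \ref{prop:upper}. Since $\Y\times[3r,T]$ is compact, the minima converge.
\end{proof}

The terms retained in Proposition \ref{prop:lower} give the shape of the paths.

\begin{theorem}\label{thm:paths}
Let $(\gamma_n,\tau_n)\in\Uad\times[3r,T]$ satisfy
\[
\hat J_{R_n,\lambda_n}(\gamma_n,\tau_n)-\min\hat J_{R_n,\lambda_n}\to0,
\]
and let $v_n=v(R_n,\lambda_n)$.
\begin{enumerate}[label=(\roman*)]
\item (Constant speed.) We have $\lambda_n\int_0^T(|\dot\gamma_n|-v_n)^2\d t\to0$. If $R_n^6=O(\lambda_n)$, then $|\dot\gamma_n|/v_n\to1$ in $L^2(0,T)$.
\item (Filling of an area.) Every subsequence has a further subsequence which converges to a minimizer $(\bar\mu,\bar\tau)$ of $F$. Along it, $y_{\gamma_n}\to y_{0,\bar\mu}$ in $L^2(Q)$. For every non-empty open interval $J\subset[0,T]$, there is a compact set $K_J\subset\Gamma_S$ of positive area such that, along this subsequence,
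\[
\max_{z\in K_J}\operatorname{dist}(z,\gamma_n(J))\to0.
\]
\end{enumerate}
Suppose in addition that $R_n=O(\lambda_n)$. Then $v_n\asymp1/\lambda_n$, and the following holds for every $M>1$.
\begin{enumerate}[label=(\roman*),start=3]
\item (Straightness over distances of order $\sqrt{\lambda_n}$.) We have
\[
\sup_{0<d\le M\sqrt{\lambda_n}}\ \frac1{v_n^2}\int_0^{T-d/v_n}|\dot\gamma_n(t+d/v_n)-\dot\gamma_n(t)|^2\d t\to0.
\]
\item (Wide spacing of consecutive tracks.) Let $\mathcal T_n$ be the set of times $t$ such that
\[
|\gamma_n(t+u)-\gamma_n(t)|\le M\sqrt{\lambda_n}
\]
for some $u\in[\lambda_n/M,M\lambda_n]$ with $t+u\le T$. Then $|\mathcal T_n|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:gamma}, $F_n(\gamma_n,\tau_n)\to\min F$, and every accumulation point minimizes $F$. The states converge by Proposition \ref{prop:red}(i). Let $K_J$ be the support of $\int_J\bar\mu_t\d t$. It has positive area by Theorem \ref{thm:limit}. By weak-$\star$ convergence, every open disc centred in $K_J$ meets $\gamma_n(J)$ for large $n$. Since $K_J$ is compact, this proves (ii).

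Applying Proposition \ref{prop:lower} to convergent subsequences, we find
\begin{equation}\label{eq:vanish}
\EE(\gamma_n)\to0,\qquad A_R(\gamma_n;u_1,\delta_n)\to0\quad\text{whenever }u_1\le\delta_n\to0.
\end{equation}
The first claim in (i) now follows from \eqref{eq:rig1}. For the second, we need $\Lambda\ge c$. If $p\le2$, Lemma \ref{lem:scales} gives $\Lambda\asymp1/\ell$. If $p\ge2$, it gives $\Lambda\asymp R^{-3/2}v^{-1/2}$, that is, $\Lambda^5\asymp\lambda/R^6$. This proves (i).

If $R=O(\lambda)$, then $Rv$ is bounded by \eqref{eq:speed}. So $p\asymp1$ and $\Lambda\asymp v$, whence $\ell\asymp1/v\asymp\lambda$ and $u_*\asymp\lambda^2$. Assertion (iii) is then a consequence of \eqref{eq:rig2} and \eqref{eq:vanish}.

To prove (iv), we discard the times $t$ for which the integral of $(|\dot\gamma_n|-v)^2$ over $[t,t+M\lambda]\cap[0,T]$ exceeds $\lambda^{-1/2}$. By (i) and Markov's inequality, their measure is $o(\sqrt\lambda)$. Let $t\in\mathcal T_n$ be one of the remaining times, and let $u$ be a corresponding lag. During $[t+u-\lambda^{3/2},t+u]$ the beam travels at most
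\[
v\lambda^{3/2}+\lambda^{3/4}\lambda^{-1/4}\le C\sqrt\lambda.
\]
Hence $k_R(u',\gamma_n(t+u')-\gamma_n(t))\ge c_M\lambda^{-3/2}$ for all $u'\in[u-\lambda^{3/2},u]$, with a constant $c_M>0$. These lags exceed $u_1$ for large $n$. Therefore
\[
|\mathcal T_n|\le o(\sqrt\lambda)+c_M^{-1}A_R(\gamma_n;u_1,M\lambda),
\]
which tends to zero by \eqref{eq:vanish}.
\end{proof}

\begin{remark}
\leavevmode
\begin{itemize}
\item Dominated convergence in \eqref{eq:speed} gives
\[
v\sim\frac1{8\pi\lambda}\quad\text{if }\frac R\lambda\to0,\qquad
v\sim\Big(\frac{\Gamma(5/4)}{2\pi^{3/2}\lambda R^{3/2}}\Big)^{2/5}\quad\text{if }\frac R\lambda\to\infty,
\]
where $\Gamma(\cdot)$ is Euler's function. In the units of \cite{HPW}, the first speed is $\rho c\,(\alpha P)^2/(8\pi\kappa^3\lambda_\gamma)$.
\item By \cite[Theorem 3.2]{HPW}, optimal paths start and end at rest. The convergence of $|\dot\gamma_n|/v_n$ in (i) cannot therefore be uniform on $[0,T]$.
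\item For $\lambda\asymp R$, the length of an optimal path is of order $1/R$. This is the length needed to cover $\Gamma_S$ by tracks of width $R$. Nevertheless, (iv) shows that the usual zigzag pattern, whose consecutive tracks are at a distance of order $R$, does not reach the optimal cost up to $o(1)$.
\end{itemize}
\end{remark}

\section{\textbf{Appendix}}

The expansion \eqref{eq:expansion} determines the speed of the beam and its distribution over the part, but it does not single out one scanning pattern. The spirals of section \ref{sec:upper} are optimal only up to $o(1)$. To compare them with other patterns, one would need the order of the remainder in \eqref{eq:expansion}, which we have not determined.

Theorem \ref{thm:paths} concerns paths whose cost is close to the global minimum. We do not know whether the speed law (i) extends to all local minimizers, or to all paths which satisfy the second-order necessary condition of \cite{HPW}.

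\begin{thebibliography}{99}

\bibitem{ACFGH} A. Abrams, J. Cantarella, J. H. G. Fu, M. Ghomi and R. Howard, \emph{Circles minimize most knot energies}, Topology 42 (2003), 381--394.

\bibitem{ANP} T.-M. Alam, S. Nicaise and L. Paquet, \emph{An optimal control problem governed by the heat equation with nonconvex constraints applied to the selective laser melting process}, Minimax Theory Appl. 6 (2021), 191--204.

\bibitem{BAT} M. Boissier, G. Allaire and C. Tournier, \emph{Time dependent scanning path optimization for the powder bed fusion additive manufacturing process}, Computer-Aided Design 142 (2022), hal-03202102.

\bibitem{Dap} C. Dapogny, \emph{Body-fitted tracking of 2d open curves with a level set based mesh evolution method}, arXiv:2607.12116 (2026).

\bibitem{ET} T. W. Eagar and N.-S. Tsai, \emph{Temperature fields produced by traveling distributed heat sources}, Welding Journal 62 (1983), 346s--355s.

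\bibitem{HPW} H. Hmede, L. Paquet and G. Wachsmuth, \emph{No-gap second-order optimality conditions for additive manufacturing}, arXiv:2410.18776 (2024).

\bibitem{Luk} G. L\"uk\H o, \emph{On the mean length of the chords of a closed curve}, Israel J. Math. 4 (1966), 23--32.

\bibitem{Ros} D. Rosenthal, \emph{The theory of moving sources of heat and its application to metal treatments}, Trans. ASME 68 (1946), 849--866.

\bibitem{SS} E. Sandier and S. Serfaty, \emph{Vortices in the Magnetic Ginzburg--Landau Model}, Birkh\"auser, 2007.

\bibitem{War} J. Warga, \emph{Optimal Control of Differential and Functional Equations}, Academic Press, 1972.

\end{thebibliography}

\end{document}
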